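# Local search for a last-minute offer: exponential time and PSPACE-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cominetti, Correa, Rothvoß and San Martín proposed two local search heuristics, IN-OUT and SWAP, for choosing the customers who receive a last-minute offer. They left open whether these heuristics run in polynomial time.

We show that neither does. For every fixed number of items, including a single item, both can take $2^{\Omega(n)}$ iterations on instances with $n$ customers and $O(n)$-bit data. Deciding whether a given customer belongs to the returned set is PSPACE-complete. The same holds if any fixed number of customers may be exchanged at once. For IN-OUT it is even PSPACE-hard to approximate the returned revenue within some constant factor larger than 1, although the optimal revenue for a single item has a polynomial time approximation scheme. The main step shows that steepest ascent on a linear function minus the square of a linear function can simulate any polynomial space computation.

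**Keywords:** promotional sale, local search, steepest ascent, computational complexity.

## 1 Introduction

A seller with $m$ perishable items sends an offer to a set of customers. Each accepts with a known probability, and the items go to those who answer first. Contacting too few customers leaves items unsold, while contacting too many lets customers of low value displace better ones. Cominetti, Correa, Rothvoß and San Martín [4] introduced this problem, proved constant factor guarantees for threshold strategies, and gave a polynomial time approximation scheme (PTAS) for $m=1$. Arnosti and Ma [2] later found the tight guarantee of thresholds against the basic linear relaxation. Ekbatani et al. [5] proved that the single item problem is NP-hard and has an efficient PTAS.

In the experiments of [4], the two methods that most often found the optimum came with no guarantee. Both start from the empty set and repeatedly make the most profitable small change. IN-OUT inserts or deletes one customer, and SWAP may also exchange two. Whether they stop in polynomial time was left open in [4, §7].

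We answer this question in the negative, for every fixed $m$ and every way of breaking ties. Enlarging the exchanges to any fixed size does not help. Nor can a different algorithm reach the same answers quickly unless P = PSPACE, because predicting the output is PSPACE-complete. In this sense the heuristics are harder than the problem they address, whose decision version is in NP. For IN-OUT the difficulty also affects the revenue: the method can stall for exponentially many iterations and then gain a constant fraction, and it is PSPACE-hard to tell whether it will.

Such behavior is known for objectives whose interactions can be chosen separately. Schäffer and Yannakakis [11] proved PSPACE-completeness for predicting local search on weighted Max-Cut. Exponential ascents are known for general quadratic functions [9] and for sparse constraint systems [3, 7]. Here a customer has only two parameters, and everyone competes for the same items. Our instances reduce to the objective $\sum c_ix_i-\frac12(\sum a_ix_i)^2$, in which all interaction passes through one number. The closest earlier result we know concerns its special case of balancing two identical machines. There, Rohwedder, Safari and Vredeveld [10] show that moves of at most two jobs converge in $O(n^4)$ steps, whereas badly chosen moves of three jobs can take exponentially long. We must work with single moves, always take the best one, and start from the empty set.

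Our overall plan comes from work on the simplex method. The recursive doubling of a path goes back to Klee and Minty [8], and a long path is used to simulate a computation in [1, 6]. What is new is the implementation of control and memory through a single sum.

In §2 we locate the quadratic objective inside the revenue function. We show in §3 how to make steepest ascent obey a list of instructions, and in §4 how to make it iterate a Boolean circuit. The lower bounds follow in §5 and the inapproximability result in §6. We discuss their limits in §7.

## 2 Problem formulation

Customer $i$ has an acceptance probability $p_i$ and a value $v_i\ge0$, both rational and written in binary. If the offer goes to a set $A$, its members respond independently. With $R$ the set of respondents, the expected revenue is

$$V_A=\mathbb E\Big[\min\Big\{1,\frac m{|R|}\Big\}\sum_{j\in R}v_j\Big],$$

where $R=\emptyset$ contributes zero. This can be computed in polynomial time [4, §2.1].

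### 2.1 The heuristics

All the methods we consider have the following form.

> HEURISTIC — STEEPEST ASCENT
> *start from* $A=\emptyset$
> *while a neighbor of* $A$ *has larger revenue, move to a neighbor of largest revenue.*

For IN-OUT a neighbor is obtained by a *flip*, that is, one insertion or one deletion. For $k$-SWAP it is any other set obtained by at most $k$ insertions and at most $k$ deletions. Thus SWAP is 1-SWAP. The numbers $m$ and $k$ are fixed, and constants may depend on them.

To cover ties, we define a *run* of a set function as a sequence of sets in which each is a best neighbor of the previous one. A run must continue when the best change in value is positive and must stop when it is negative. It may do either when that change is zero. Our statements hold for all runs.

### 2.2 A quadratic objective inside the revenue

Let $X$ be a finite set with positive integers $a_i$ and numbers $c_i\in\frac12\mathbb Z$. Put $a(B)=\sum_{i\in B}a_i$ and $\ell_i=c_i/a_i-a_i/2$, and consider

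$$f(B)=\sum_{i\in B}c_i-\tfrac12a(B)^2=\sum_{i\in B}a_i\ell_i-\sum_{\{i,j\}\subseteq B}a_ia_j,\qquad B\subseteq X.\tag{1}$$

Let $H$ be an integer upper bound for $a(X)$ and all $|\ell_i|$.

Since revenue is affine in each probability and each value, inserting a customer $i\notin A$ changes it by

$$V_{A\cup\{i\}}-V_A=p_i\,\alpha(A)\,(v_i-\tau(A)).\tag{2}$$

Here $\alpha(A)=\mathbb E[\min\{1,m/(1+|R|)\}]$, and the break-even value $\tau(A)$ depends only on $A$. A marginal threshold of this kind is also used in [5]. Let $\kappa(A)$ be the revenue lost by adding to $A$ two customers of probability 1 and value $\tau(A)$.

Suppose that $A$ has values in $[0,1]$, that $u=\tau(A)\in(0,1)$, and that $\kappa=\kappa(A)>0$. Write $\alpha=\alpha(A)$. We *embed $f$ over $A$* by creating, for each $i\in X$, a customer with

$$p_i=\varepsilon a_i,\qquad v_i=u+\varepsilon\kappa\ell_i/\alpha .$$

We take $\varepsilon H\le1$ small enough that these values lie in $[0,1]$.

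**Lemma 1** *For all $B\subseteq X$ we have $|V_{A\cup B}-V_A-\varepsilon^2\kappa f(B)|\le(\kappa/\alpha+3m)(\varepsilon H)^3$.*

*Proof.* Let $\varphi(S)\in[0,m]$ be the expected revenue given that the respondents in $B$ are exactly those of $S$. Expanding in the probabilities gives

$$V_{A\cup B}=\sum_{S\subseteq B}\hat\varphi(S)\prod_{i\in S}p_i,\qquad \hat\varphi(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\varphi(S').$$

We have $\hat\varphi(\emptyset)=V_A$ and $\hat\varphi(\{i\})=\varepsilon\kappa\ell_i$. The coefficient $\hat\varphi(\{i,j\})$ is affine in $v_i,v_j$ with slopes in $[-1,1]$, and it equals $-\kappa$ when both values are $u$. Hence it is within $2\varepsilon H\kappa/\alpha$ of $-\kappa$, and the pairs contribute an error of at most $(\kappa/\alpha)(\varepsilon H)^3$. Larger sets contribute at most $m\sum_{j\ge3}(2\varepsilon H)^j/j!\le3m(\varepsilon H)^3$. $\square$

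The values of $f$ lie in $\frac12\mathbb Z$. So if $\varepsilon H^3$ is a sufficiently small constant, every strict comparison between values of $f$ carries over to the revenues.

As the base $A$ we use $5mk$ *anchors*, each of probability $1/2$ and value 1. For IN-OUT take $k=1$.

**Lemma 2** *The anchors satisfy $\tau(A)\in(0,1)$ and $\kappa(A)>0$. If $f$ is embedded over them with $\varepsilon H^3$ a sufficiently small constant, the heuristic first selects exactly the anchors. It then keeps them and follows a run of $f$ from $\emptyset$, for the same neighborhood.*

*Proof.* Let $S$ be the number of anchors who respond. With $j$ additional sure customers of value $u$, the conditional revenue is $u\min\{S+j,m\}+(1-u)S\min\{1,m/(S+j)\}$. The first such customer therefore changes the revenue by

$$u\,\mathbb P(S\le m-1)-(1-u)\,\mathbb E\big[\tfrac m{S+1}\mathbb 1_{\{S\ge m\}}\big].$$

This vanishes for a unique $u\in(0,1)$, at which both terms equal some $\omega>0$. The second customer changes the revenue by at most

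$$u\,\mathbb P(S\le m-2)-(1-u)\,\mathbb E\big[\tfrac m{S+1}\tfrac S{S+2}\mathbb 1_{\{S\ge m\}}\big]\le\frac\omega4-\frac\omega3<0.$$

Here we used $\mathbb P(S=j-1)/\mathbb P(S=j)=j/(5mk-j+1)\le1/4$ for $1\le j<m$. Thus $\kappa(A)>0$.

The revenue of $j$ anchors is strictly increasing in $j$, and the other customers affect it by at most $m\varepsilon H$. Each iteration therefore maximizes the number of anchors. Since $k$ divides $5mk$, this uses all available insertions until every anchor is selected. The rest follows from Lemma 1. $\square$

## 3 Controlling the ascent

In §3 and §4 we study runs of (1) under single flips.

### 3.1 Intervals and programs

A *system* $X$ is a finite family of intervals $[\ell_i,r_i]$ with endpoints in $\frac12\mathbb Z$ and positive integer lengths $a_i$. Given an integer *offset* $o$ and a selected set $B$, the *position* is $s=o+a(B)$. The *gain* of flipping $i$ is

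$$a_i(\ell_i-s)\quad\text{if }i\notin B,\qquad\qquad a_i(s-r_i)\quad\text{if }i\in B.$$

For $o=0$ these are the changes in (1). Any other offset amounts to translating all intervals. Thus an interval gains by entering when the position is to its left, and by leaving when the position is to its right. We say that $X$ is *bounded by $H$* if $a(X)\le H$ and all endpoints lie in $[-H,H]$.

An *instruction* is either $\mathrm{rise}(o,t)$ or $\mathrm{fall}(o,t)$, with $o\in\mathbb Z$ and $t\in\mathbb Z+\frac12$. To execute it, follow a run with offset $o$ from the current set. A rise *ends* as soon as $s>t$, and a fall as soon as $s<t$. This may happen immediately or never. A *program* is a finite list of instructions, each starting from the set at which the previous one ended.

A program is *$H$-regular on $B$* if

- $X$ is bounded by $H$, and $|o|,|t|\le H$ for all instructions;
- in every execution from $B$, whenever an instruction ends, all gains are less than $H|s-t|$.

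Regularity is preserved when $H$ increases. Its purpose is to let a long interval interrupt the run at the right moment.

### 3.2 A gadget with five intervals

Let $\lambda$ be a positive integer. Let $o,e\in\mathbb Z$ and $t\in\frac12\mathbb Z$ have absolute value at most $\lambda/100$. The *gadget* with parameters $(\lambda,o,t,e)$ consists of

$$z=[t-6\lambda,\,t],\qquad g=[-\lambda,\,2\lambda],\qquad g'=[-\lambda,\,2\lambda+o],$$
$$y=[-2\lambda,\,\lambda],\qquad y'=[-2\lambda,\,\lambda+e-o].$$

It is *fresh*, *waiting* or *spent* when its selected part is $\emptyset$, $\{z,g,g'\}$ or $\{g,g',y,y'\}$ respectively. These sets have total lengths $0$, $12\lambda+o$ and $12\lambda+e$.

**Lemma 3** *(a) At positions $|s|\le\lambda/2$, all intervals of a fresh or spent gadget have negative gain. In a waiting gadget $z$ has gain $6\lambda(s-t)$, and the other four have negative gain.*

*Suppose now that $|\sigma|\le\lambda/100$, and that each interval outside the gadget either lies in $[-\lambda/100,\lambda/100]$ or has negative gain at all positions in $[-13\lambda,0]$.*

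*(b) If the gadget is fresh at position $-12\lambda+\sigma$, the next three steps make it waiting, at position $o+\sigma$.*

*(c) If $z$ leaves the waiting gadget at position $o+\sigma$, the next two steps make it spent, at position $e+\sigma$.*

*These five steps have positive gain and start at positions in $[-13\lambda,0)$.*

*Proof.* Part (a) is immediate from the endpoints. For (b) and (c), first take $o=t=e=\sigma=0$. The gains in units of $\lambda^2$ are as follows.

| selected | $s/\lambda$ | $z$ | unselected $g,g'$ | unselected $y,y'$ |
|---|---|---|---|---|
| none | −12 | **36** | 33 | 30 |
| $z$ | −6 | −36 | **15** | 12 |
| $z$, one of $g,g'$ | −3 | −18 | **6** | 3 |
| $g,g'$ | −6 | 0 | – | **12** |
| $g,g'$, one of $y,y'$ | −3 | −18 | – | **3** |

Selected intervals other than $z$ have negative gain, since the position is negative. For general parameters, each length changes by at most $0.02\lambda$ and each distance from the position to the relevant endpoint by at most $0.03\lambda$. So each entry changes by less than $1/2$. Outside intervals have gain less than $\lambda^2/2$. Hence the step taken is always one in bold. $\square$

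Gains are preserved if we reflect all intervals and the position about 0 and complement the selected set. Applying this to the gadget $(\lambda,-o,-t,-e)$ defines the *mirrored gadget* with parameters $(\lambda,o,t,e)$. It is fresh when all five intervals are selected. It starts at $12\lambda+\sigma$, waits at $o+\sigma$ with $z$ having gain $6\lambda(t-s)$, and finishes at $e+\sigma$. The range $[-13\lambda,0]$ in Lemma 3 becomes $[0,13\lambda]$.

We now chain gadgets of decreasing scale. Put $K=2000$. Take a program with parameters $(o_j,t_j)$, $1\le j\le L$, and integers $H,e$ with $|e|\le H$. Let $\lambda_j=K^{L+1-j}H$. Set $d_j=-12\lambda_j$ if instruction $j$ is a rise, $d_j=12\lambda_j$ if it is a fall, and $d_{L+1}=e$. Let $U$ be the union of the gadgets $(\lambda_j,o_j,t_j,d_{j+1})$, mirrored for the falls.

**Lemma 4** *Let the program be $H$-regular on $B$. Start $X\cup U$ at position $d_1+a(B)$, with $B$ selected in $X$ and all gadgets fresh. Then every run carries out on $X$ an execution of the program.*

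*If the execution ends at $B'$, then three steps later all gadgets are spent and the position is $e+a(B')$. From then on all of $U$ has negative gain. If the execution does not end, the interval $y$ of the last gadget never moves.*

*If all instructions are rises, then until the last gadget is spent every position is negative or occurs in the execution.*

*Proof.* Suppose the first $j-1$ instructions have produced $B_j$, their gadgets are spent, the others are fresh, and the position is $d_j+a(B_j)$. The intervals of $X$ and of later gadgets lie in $[-\lambda_j/100,\lambda_j/100]$. Earlier gadgets have negative gains on $[-13\lambda_j,13\lambda_j]$ by Lemma 3(a). So gadget $j$ becomes waiting at position $o_j+a(B_j)$.

While only $X$ moves we have $|s|\le2H$. Until $t_j$ is crossed, all of $U$ therefore has negative gain, and we are following a run of $X$ with offset $o_j$. At the crossing, the interval $z$ of gadget $j$ has gain $6\lambda_j|s-t_j|$, which exceeds all other gains by regularity. It flips, and Lemma 3(c) gives the induction hypothesis for $j+1$. After the last gadget we have $|s|\le2H$ forever, so Lemma 3(a) applies. The remaining claims follow from this description. $\square$

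### 3.3 Replacing a program by one instruction

For a recursion, the simulation must announce its end by reaching a position higher than all earlier ones. The chain above cannot do this when it contains mirrored gadgets, which make large excursions to the right. We therefore convert falls into rises first.

**Lemma 5** *There is an absolute constant $\Gamma$ with the following property. Given $X$, $H$ and a program of $L\ge1$ instructions, one can construct in polynomial time a system $X\cup D\cup W$ and a single rise such that:*

*(i) $|D|+|W|\le11L$, all new intervals have length at least $4H$, and each interval of $W$ is at least twice as long as each interval of $X\cup D$.*

*(ii) Whenever the program is $H$-regular on $B$, the rise is $\Gamma^LH$-regular on $B\cup D$ and carries out on $X$ an execution of the program. It ends if and only if that execution ends, with the same subset of $X$.*

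*(iii) In the situation of (ii), a designated $y^*\in W$ enters if and only if the execution ends. It never leaves, even if the run is continued.*

*Proof.* Put $\Lambda=K^{2L+1}H$ and $\mu_j=\Lambda/K^j$. For each fall $j$, add the mirrored gadget $(\mu_j,o_j,t_j,-(4j+2)H)$ and a *flag* $[-4jH,\Lambda]$. Let $D$ be the union of these gadgets, and let $X'$ consist of $X$, $D$ and the flags.

We maintain the following state before instruction $j$. Gadgets of earlier falls are spent and their flags are selected. The other gadgets are fresh and their flags are unselected. This holds initially for $B\cup D$, and it determines the selected length $b_j$ in $X'\setminus X$. Replace instruction $j$ by

$$\mathrm{rise}(o_j-b_j,\ t_j)\ \text{ if it is a rise},\qquad \mathrm{rise}\big(12\mu_j-b_j,\ \tfrac{\Lambda+1}2\big)\ \text{ if it is a fall}.$$

In the first case the position stays in $[-H,2H]$, where all added intervals have negative gain. So the instruction acts as before.

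In the second case, all flags have negative gain on $[-H,13\mu_j]$. As in Lemma 4, gadget $j$ executes the original fall within this range. If that fall ends, the gadget becomes spent at a position in $[-(4j+2)H,-(4j+1)H]$. There flag $j$ has gain at least $\Lambda H$, the intervals of $X$ have gain at most $(4L+3)H^2<\Lambda H$, and all other gains are negative. So the flag enters. The position jumps into $[\Lambda-2H,\Lambda-H]$, which ends the new rise and restores the required state.

At that moment all gains are at most $4\Lambda^2$, and the threshold is exceeded by at least $\Lambda/4$. Also, $3L\Lambda$ bounds $X'$ and the new offsets and thresholds. Hence the new program is $20L\Lambda$-regular on $B\cup D$. It consists of rises, and all its positions are below $\Lambda$.

Apply Lemma 4 to it with bound $20L\Lambda$ and $e=2\Lambda$. Let $W$ consist of the flags and the resulting chain $U$, and let $y^*$ be the interval $y$ of the last gadget of $U$. The required instruction is $\mathrm{rise}(-12\lambda_1,\Lambda+\frac12)$. Indeed, the position stays below $\Lambda$ until the last gadget is spent, when it is at least $2\Lambda$.

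The whole system and this instruction are bounded by $H'=20\lambda_1=400LK^{3L+1}H$. At the end the gains are at most $3H'^2$ and the threshold is exceeded by at least $H$. This gives regularity with bound $4H'^2/H\le\Gamma^LH$. Finally, lengths in $W$ are at least $\Lambda$, and those in $D$ lie between $4H$ and $6\mu_1<\Lambda/2$, which gives (i). $\square$

## 4 Iterating a circuit

Let $\Phi:\{0,1\}^d\to\{0,1\}^d$ be a circuit of NOR gates with fan-in at most two. Its size $|\Phi|$ counts inputs and gates, and its outputs are gates. Let $\xi\in\{0,1\}^d$, and let $N$ be given in unary. Call $(\Phi,\xi,N)$ *positive* if the first bit of the iterate $\Phi^{2^N}(\xi)$ is 1.

Deciding positivity is PSPACE-hard. Indeed, $\Phi$ can be the transition map of a space-bounded machine, with halting configurations fixed and the first bit marking acceptance.

### 4.1 Filling and clearing

We first show how to reset long intervals without disturbing short ones.

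**Lemma 6** *Let $X$ be bounded by $H$, and let $w,q$ be positive integers. Suppose the set $S$ of intervals of length at least $w$ is nonempty, and all other lengths are at most $(1-1/q)w$. Let $0\le\sigma\le H$ be an integer. There are a rise "fill $S$" and a fall "clear $S$" which, on every $B$ with $\sigma\le a(B\setminus S)\le\sigma+w/4$, are $30qH$-regular and end at $B\cup S$ and $B\setminus S$ respectively.*

*Proof.* Put $h=\lfloor w/2\rfloor+\frac12$, so that $w/2\le h\le3w/4$. Use

$$\mathrm{rise}(-5qH,\ -5qH+\sigma+a(S)-h)\qquad\text{and}\qquad\mathrm{fall}(5qH,\ 5qH+\sigma+h).$$

In the first, insertions have positive gain and deletions have negative gain. In the second the opposite holds. All distances from the position to an endpoint lie between $(5q-2)H$ and $(5q+2)H$. Since $(1-1/q)(5q+2)<5q-2$, the intervals of $S$ move first.

By the choice of $h$, the threshold is crossed exactly when all of $S$ has the desired status, and then by at least $w/4$. The remaining gains are at most $7qHw$, which proves regularity. $\square$

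### 4.2 A memory

**Lemma 7** *One can construct in polynomial time a system $M$ of $O(|\Phi|)$ intervals with distinct lengths, an encoding of vectors in $\{0,1\}^d$ by subsets of $M$, an integer $\sigma_0$, and a program of $O(|\Phi|)$ instructions with the following properties. On every code of a vector $\xi$, the program is $|\Phi|^{O(1)}$-regular and ends at a code $B'$ of $\Phi(\xi)$. Moreover, $a(B')=\sigma_0$ if the first bit of $\Phi(\xi)$ is 0, and $a(B')>\sigma_0$ otherwise.*

*Proof.* We use cells $j=1,2,\dots$ with positive integer weights $\omega_j$ of sum $\Delta$. Cell $j$ has two intervals centered at 0, of lengths $20j\Delta$ and $20j\Delta+2\omega_j$. It stores $x_j=0$ if only the shorter is selected, and $x_j=1$ if only the longer is. Put $E=\sum_j20j\Delta$.

A flip from position $s$ to position $s'$ gains $(s^2-s'^2)/2$. Thus the best flip is the one that lands closest to 0, and all gains are negative when $|s|\le4\Delta$.

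Fix a cell $j$ and an integer $0\le\theta\le\Delta$, and let $\sigma=\sum_{i\ne j}\omega_ix_i$. We claim that the two instructions

$$\mathrm{fall}\big(20j\Delta-E,\ 5\Delta+\tfrac12\big),\qquad\mathrm{rise}\big(1-E-2\theta-\omega_j,\ -5\Delta-\tfrac12\big)$$

perform the assignment

$$x_j\leftarrow\mathbb 1_{\{\sigma<\theta\}}.\tag{3}$$

In the fall, deleting the selected interval of cell $j$ lands at $2\sigma\in[0,2\Delta]$. Every other flip lands at distance at least $18\Delta$ from 0. In the rise, inserting the shorter or the longer interval of cell $j$ lands at $2(\sigma-\theta)+1-\omega_j$ or $2(\sigma-\theta)+1+\omega_j$ respectively. Both are within $4\Delta$ of 0, while every other flip lands at distance at least $14\Delta$. The longer interval wins exactly when $\sigma<\theta$. So each instruction ends after one step with all gains negative, which proves the claim and regularity.

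To store $b$ logical bits we use the standard dual-rail encoding. Bit $i$ occupies two cells $x_i,\bar x_i$ of weight 1 with complementary contents, so their contribution to $\sigma$ does not depend on the data. We add a cell $\rho$ of weight $2b+1$ and a cell $\rho'$ of weight $4b+2$. In a code, $\rho'=0$ and the first $d$ bits hold the vector. The other bits and $\rho$ are arbitrary.

Take nonempty sets of bits $I\subseteq I'$, and let $\nu$ be the NOR of the bits in $I$. The following uses of (3) overwrite all bits in $I'$ by $\nu$.

1. With $\theta=0$, clear $\rho$ and all $\bar x_i$ for $i\in I$.
2. With $\theta=b-|I|+1$, assign $\rho'$. Here $\sigma=b-|I|+\sum_{i\in I}x_i$, so $\rho'=\nu$.
3. With $\theta=4b+2$, assign $\rho$ and all $\bar x_i$ for $i\in I'$. They receive $1-\nu$.
4. With $\theta=0$, clear $\rho'$.
5. With $\theta=2b+1$, assign all $x_i$ for $i\in I'$. They receive $1-\rho=\nu$.

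Applying this operation twice with $I=\{i\}$ and $I'=\{i,j\}$ copies bit $i$ to bit $j$. We can therefore evaluate each gate on copies of its inputs and then copy the outputs to the first $d$ bits, with $b=O(|\Phi|)$.

Finally, copy the first bit to a spare bit and negate the copy. This leaves the first bit in $\rho$. The selected length is $E+2b+2(2b+1)\rho$, so we take $\sigma_0=E+2b$. $\square$

### 4.3 Doubling

**Proposition 8** *Given $(\Phi,\xi,N)$, one can construct in polynomial time a system $Y=J\cup W$, an interval $y^*\in W$ and a number $t^*\in\mathbb Z+\frac12$ as follows. There are $O(|\Phi|+N)$ intervals, with endpoints of $O(|\Phi|+N)$ bits. Each interval of $W$ is at least twice as long as each interval of $J$.*

*Every run from $J$ with offset 0 begins with at least $2^N$ steps at positions below $t^*$. If the input is positive, the position eventually exceeds $t^*$, and $y^*$ enters and never leaves. Otherwise the position stays below $t^*$ and $y^*$ never enters.*

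*Proof.* For $h=0,\dots,N$ we construct a system $X_h=M\cup J_h\cup W_h$, a rise $\mathrm{run}_h$ and a bound $H_h$ such that:

- all intervals outside $M$ have length at least $4a(M)$, and those in $W_h$ are at least twice as long as all others;
- for each code $B$, the instruction $\mathrm{run}_h$ is $H_h$-regular on $B\cup J_h$ and ends after applying the program of Lemma 7 exactly $2^h$ times to $M$.

For $h=0$, apply Lemma 5 to that program and put $J_0=D$ and $W_0=W$.

Given level $h$, consider the program consisting of two copies of

$$\text{fill }J_h\cup W_h;\qquad\text{clear }W_h;\qquad\mathrm{run}_h.\tag{4}$$

Lemma 6 supplies the first two instructions, with $q=2$ and with $\sigma=0$ and $\sigma=a(J_h)$ respectively. They restore the starting set of $\mathrm{run}_h$ without changing the memory. The program is $60H_h$-regular on $B\cup J_h\cup W_h$. Lemma 5 now gives level $h+1$, with $J_{h+1}=J_h\cup W_h\cup D$, $W_{h+1}=W$ and $H_{h+1}=60\Gamma^6H_h$. Each level adds at most 66 intervals and $O(1)$ bits.

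Now start with all of $X_N$ selected and use the following program.

1. For each $i\in M$ in order of increasing length, fill or clear all intervals of length at least $a_i$, according as $i$ does or does not belong to a fixed code of $\xi$. Lemma 6 applies with $q=H_N$, since lengths are integers and the shorter intervals have already been set.
2. Execute (4) for $h=N$, and then clear $J_N\cup W_N$.
3. Execute $\mathrm{rise}(2H_N,\ 2H_N+\sigma_0+\frac12)$.

In the last instruction all insertions have negative gain, so the position cannot increase. By Lemma 7, it ends at once if the input is positive and never ends otherwise. The program is $30H_N^2$-regular and has $O(|\Phi|)$ instructions. Apply Lemma 5 once more, and translate the intervals and the threshold so that the offset is 0. $\square$

## 5 Lower bounds for the heuristics

### 5.1 Starting from the empty set

**Lemma 9** *Let $Y=J\cup W$ be a system in which $W\neq\emptyset$ and each interval of $W$ is at least twice as long as each interval of $J$. Let $e$ be an integer. One can add two gadgets and choose an offset so that every run from $\emptyset$ reaches position $e+a(J)$ with exactly $J$ selected in $Y$. From then on the added intervals have negative gain. The bit length grows by $O(1)$.*

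*Proof.* Apply Lemma 4 to the single instruction "clear $W$", with final offset $e$. This adds a mirrored gadget, giving a system $Y'$. It reaches the desired state when started with everything selected, at a suitable offset $e'$. Apply Lemma 4 again to the single instruction "fill $Y'$", with final offset $e'$. The new gadget is not mirrored, so the starting set can be empty. Both instructions use $q=2$ in Lemma 6. $\square$

### 5.2 Larger neighborhoods

**Lemma 10** *Let $f$ have the form (1) on $n\ge1$ elements. One can construct $\hat f$ of the same form, with $O(n)$ elements and $O(n)$ additional bits per number, such that every $k$-SWAP run of $\hat f$ from $\emptyset$ reproduces, after an initial phase, a single-flip run of $f$ from $\emptyset$. Membership of each original element is indicated by one new element.*

*Proof.* Add between 1 and $k$ dummy indices, numbered first, so that the number of indices is a multiple of $k$. Let $Q=\lceil a(X)+\sum|c_i|\rceil$ and $b_i=10Q(10k)^i$.

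Group $i$ has one *big* element of size $kb_i$. Unless $i$ is a dummy, it also has $k$ *small* elements of nominal size $b_i$. One of these has actual size $b_i-a_i$ and coefficient $c_i$. All other elements have their nominal size and coefficient 0. Define

$$\hat f(S)=\mathrm{coefficient}(S)-\tfrac12\Big(\mathrm{size}(S)-k\sum_ib_i\Big)^2 .$$

Up to an additive constant this has the form (1).

The expression in parentheses equals $\sum_in_ib_i-\delta$, with integers $|n_i|\le k$ and $0\le\delta\le Q$. Here $(n_i+k)b_i$ is the nominal size selected in group $i$. Call the largest $i$ with $n_i\neq0$ the *level* of $S$, and set the level to 0 if there is none. At level $h\ge1$ the expression has absolute value at least $0.87b_h$. At any lower level its absolute value is at most $b_h/8$. Total coefficients differ by at most $Q$, so a set of lower level always has larger value.

Suppose the current set consists of the big elements of the groups above $j$, where $j$ is a positive multiple of $k$. This holds initially. To reach level at most $j-k$, a move must insert an element in each of the groups $j-k+1,\dots,j$. It must therefore insert exactly one element of nominal size $kb_i$ in each, and delete nothing. For $k\ge2$ this forces the big elements. For $k=1$ the small element of a non-dummy group $j$ also qualifies, but it is worse by $a_j\sum_{i<j}b_i+a_j^2/2-c_j>0$. So the run reaches the set of all big elements.

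At level 0 each group contains either just its big element or just all its small ones. Let $B$ be the set of groups of the second kind. Then $\hat f=f(B)$. Switching one group is an allowed move, whereas switching two would change $2k+2$ elements. Since level 0 is always preferred, the remaining steps form a single-flip run of $f$. $\square$

### 5.3 Running time and output

**Theorem 11** *Fix $m\ge1$, and consider IN-OUT or $k$-SWAP for a fixed $k\ge1$.*

*(a) For every $N\ge1$ there is an instance with $O(N)$ customers and $O(N)$-bit data on which the heuristic makes at least $2^N$ iterations, however ties are broken.*

*(b) For every polynomial time tie-breaking rule, it is PSPACE-complete to decide whether a given customer belongs to the returned set.*

*Proof.* Take the system of Proposition 8, apply Lemma 9 with $e=0$, and translate so that the initial offset is 0. For $k$-SWAP apply Lemma 10 as well. Embed the result by Lemma 2. The instance has $O(|\Phi|+N)$ customers and data of $O(|\Phi|+N)$ bits, and it is constructed in polynomial time.

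The heuristic makes at least $2^N$ iterations, which gives (a) when $\Phi$ is a fixed circuit. It returns the customer representing $y^*$ exactly when the input is positive, which gives hardness in (b). For membership in PSPACE, simulate the heuristic while storing only the current set. $\square$

## 6 Approximating the revenue of IN-OUT

In the instances above, the outcome of the computation has an exponentially small effect on the revenue. For IN-OUT we can make the effect constant. We realize the two gadgets of Lemma 9, together with a third that detects the crossing of $t^*$, by customers whose probabilities depend only on $m$.

**Theorem 12** *For every fixed $m\ge1$ there is $\gamma>0$ such that, however ties are broken, it is PSPACE-hard to approximate the revenue returned by IN-OUT within a factor $1+\gamma$. Moreover, for every $N\ge1$ there is an instance with $O(N)$ customers and $O(N)$-bit data on which the final revenue exceeds $1+\gamma$ times the revenue after $2^N$ iterations.*

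*Proof.* **A fixed system with three pauses.** Let $G_3$ be the gadget $(1,0,0,0)$. Apply the construction of Lemma 9 with $W=G_3$, $J=\emptyset$ and $e=-12$. It yields a mirrored gadget $G_2$ that clears $G_3$, and a gadget $G_1$ that fills $G_2\cup G_3$. We make one change: the threshold of each of $G_1,G_2$ is the exact position at which its filling or clearing is complete. Translate the resulting system $T$ so that its initial offset is 0. Let $z_h$ be the interval $z$ of $G_h$.

By Lemma 3 and the proofs of Lemmas 4 and 6, a run from $\emptyset$ reaches a set $T_1$ at which $G_1$ is waiting, $z_1$ has gain zero, and all other gains are negative. After flipping $z_1$ it reaches a set $T_2$ with the same properties for $G_2$. After flipping $z_2$ it reaches such a set $T_3$ for $G_3$. All other steps so far have positive gain, and so does the step that follows a flip of $z_3$.

The set $T_2$ contains none of $z_1,z_2,z_3$, while $z_1\notin T_3$, $z_1\in T_1$ and $z_3\in T_3$. Before translation, the three pauses occur at a negative position, at a positive position at most $a_{z_2}/600$, and at 0. Hence

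$$a(T_1)<a(T_3)<a(T_2)\le a(T_3)+a_{z_2}/600.\tag{5}$$

**A fixed instance.** Embed $T$ over the anchors $A$ with a small rational parameter $\eta$. Put $A_h=A\cup T_h$ and $\beta=\kappa(A)/\alpha(A)$. Applying (2) and Lemma 1 to an auxiliary interval $[0,1]$ gives

$$\tau(A\cup B)=\tau(A)+\eta\beta\,a(B)+O(\eta^2)\qquad(B\subseteq T).\tag{6}$$

Reset $v_{z_h}$ to $\tau(A_h\setminus\{z_h\})$ in the order $h=2,3,1$. No later assignment affects an earlier one. By (6) the values change by $O(\eta^2)$, so revenues change by $O(\eta^3)$. For small $\eta$ all strict comparisons therefore persist, and the three pauses have gain exactly zero.

Put $u_0=\tau(A_3)$. Let $\tau_h(\pi)$ be the break-even value of $A_h\setminus\{z_h\}$ together with one extra customer of probability $\pi$ and value $u_0$. Let $\beta_h=\tau_h'(0)$. For the anchors alone, with extra value $\tau(A)$, this derivative is $\beta$ by (2) and the definition of $\kappa$. All these quantities are rational functions of the data with positive denominators. So $\beta_h\to\beta$ and $\kappa(A_3)\to\kappa(A)$ as $\eta\to0$. Using (5) and (6), we fix $\eta$ so that $u_0\in(0,1)$, $\kappa(A_3)>0$, all $\beta_h>0$, and

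$$\tau(A_1)<u_0<\tau(A_2),\qquad p_{z_2}\beta_2>10\,(\tau(A_2)-u_0).\tag{7}$$

This instance depends only on $m$. Let $V_3$ be the revenue of $A_3$, and let $\delta>0$ be the best gain available after $z_3$ leaves $A_3$.

**Adding the computation.** Take $Y=J\cup W$ and $t^*$ from Proposition 8, both bounded by $H$. Let $w$ be the least length in $W$, and put

$$t_1=a(Y)-\tfrac12,\qquad t_2=a(J)+w-\tfrac12,\qquad t_3=t^*.$$

Let $\varepsilon H^3$ be a sufficiently small rational constant. In the order $h=2,3,1$, reset $v_{z_h}$ to $\tau_h(\varepsilon t_h)$, evaluated with the current values. These changes are $O(\varepsilon H)$. Then embed $Y$ over $A_3$ with parameter $\varepsilon$. All data have $O(\log H)$ bits.

The new customers have values $u_0+O(\varepsilon H)$, and two or more of them respond with probability $O(\varepsilon^2H^2)$. Replacing a set $B\subseteq Y$ by one customer of probability $\varepsilon a(B)$ and value $u_0$ therefore changes a break-even value by $O(\varepsilon^2H^2)$. It follows that

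$$\tau\big((A_h\setminus\{z_h\})\cup B\big)-v_{z_h}=\varepsilon\beta_h\,(a(B)-t_h)+O(\varepsilon^2H^2).\tag{8}$$

Since $|a(B)-t_h|\ge\frac12$, the first term dominates.

All revenues are within $O(\varepsilon H)$ of those in the fixed instance. So IN-OUT selects the anchors and follows the steps of $T$ described above, leaving $Y$ untouched between pauses. At pause $h$ only $z_h$ or a customer of $Y$ can move.

At the first pause, all customers of $Y$ enter by (7). By (8), $z_1$ gains by leaving exactly when they have all entered. It is then the only improving flip.

At the second pause, customers of $Y$ lose by entering. A selected $i\in Y$ gains

$$\varepsilon a_i\,\alpha(A_2)\,\big(\tau(A_2)-u_0+O(\varepsilon H)\big)$$

by leaving, so the customers of $W$ leave first. By (8), $z_2$ has negative gain until exactly $J$ remains. Its gain is then $\varepsilon p_{z_2}\alpha(A_2)\beta_2(w-\frac12)+O(\varepsilon^2H^2)$. By (7) this exceeds the gain of every $i\in J$, since $a_i\le w/2$. Thus $z_2$ enters.

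At the third pause, Lemma 1 shows that IN-OUT follows a run of $Y$ from $J$ as long as $a(B)<t^*$. The gains in $Y$ are $O(\varepsilon^2H^2)$. If the input is not positive, the heuristic stops in this pause, with revenue at most $V_3+\delta/4$. If it is positive, then $a(B)$ eventually exceeds $t^*$. By (8), $z_3$ then has gain at least a constant times $\varepsilon$, so it leaves. The next step raises the revenue to at least $V_3+3\delta/4$.

Choosing $\gamma>0$ with $(1+\gamma)^2<(V_3+3\delta/4)/(V_3+\delta/4)$ proves hardness. For the last assertion, take a fixed circuit whose first output is always 1. The revenue is then at most $V_3+\delta/4$ throughout the first $2^N$ iterations. $\square$

For $m=1$, the PTAS of [4] approximates the optimal revenue to any fixed accuracy in polynomial time. Unless P = PSPACE, no such scheme exists for the revenue that IN-OUT attains.

## 7 Final Remarks

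A strictly improving method visits each set at most once, so Theorem 11(a) is tight up to the constant in the exponent. Exponentially small gains are unavoidable in such examples, since at most $1/\delta$ iterations can each gain a fraction $\delta$ of the optimal revenue. Our results are therefore consistent with the good behavior on random data reported in [4]. The constant $\gamma$ in Theorem 12 is very small, and we have proved that theorem only for IN-OUT.

The lower bounds concern the rule of always taking the best move. They do not show that finding *some* local optimum is hard. For (1) under single flips this is in fact easy: scan the intervals by decreasing right endpoint, and insert each one whose gain is positive. The position only grows, so a rejected interval never gains by entering. It also stays below the right endpoint of every selected interval, so none gains by leaving. Steepest ascent can thus simulate polynomial space on an objective for which one sorted pass finds a local optimum. It would be interesting to know whether a SWAP-optimal set of customers can always be found in polynomial time by other means.
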